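\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\A}{\mathscr{A}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title[Fractal dipoles, exponentials, and neural networks]
{Fractal dipoles, exponentials, and feedforward neural networks of fixed size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a feedforward network of fixed size can approximate every
continuous function, if its activations are standard ones together with the
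distribution function of a self-similar measure in base $b$. For Cantor
measures this happens exactly when networks of bounded size in the standard
activations approximate the exponential. So it happens with tanh and GELU, but
not with ReLU or arctan. For singular measures of full support it always
happens. We also show that a tanh network of fixed size needs exactly $d$
Cantor neurons to classify arbitrary subsets of $[0,1]^d$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A growing literature studies Neural Network (NN) models whose size stays fixed
while the error tends to zero \cite{MP99,Yar21,ZSY22,LYZ26,FLWW26,CWW26}; see
also the universal formulae of \cite{Bos86}. Following Yarotsky \cite{Yar21},
a family of activation functions which allows this for all continuous targets
is called \emph{superexpressive}. In the basic examples the activation either
encodes a dense sequence of functions \cite{MP99}, or has a periodic
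ingredient, such as the sine, the fractional part, or a triangle wave
\cite{Yar21,ZSY22}. The usual, piecewise Pfaffian, activations are not
superexpressive \cite{Yar21}.

A different source of activations was proposed by Jorgensen, Song and Tian
\cite{JST23}. They use the dipoles of the kernel $\mu(A\cap B)$, that is,
truncated distribution functions of a non-atomic measure $\mu$
\cite[Theorem 3.4]{JST23}. Lebesgue measure gives a clipped ReLU, and iterated
function systems (IFS) give Cantor-like staircases. In \cite[Section 4]{JST23}
they suggest that these staircases make a network more expressive, and they
report an experiment, but they give no approximation theorem.

Our purpose is to find out whether the gain can go all the way to
superexpressiveness. We answer this for every IFS measure with integer scaling,
combined with every finite family of o-minimal activations containing a
non-affine one (Theorem \ref{thm:main}). There are three cases: (i) Lebesgue
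measure never works; (ii) a singular measure of full support always works, even
with ReLU; and (iii) a Cantor measure works if and only if the other
activations can imitate $e^t$ on arbitrarily long intervals. Thus the Cantor
function separates tanh from arctan, although both are bounded, increasing and
analytic.

We then count the fractal neurons (Theorem \ref{thm:count}). In $d$ variables,
at least $d$ neurons must have a non-standard activation, whatever that
activation is. This extends the negative result of \cite{Yar21}, which concerns
networks with no such neuron. The Cantor function attains the bound.

Several ideas are borrowed. Storing a table in the digits of one point of a
Cantor set goes back to Siegelmann and Sontag \cite{SS94}. The scheme ``step
function, then interpolation on a finite set'' is that of \cite{Yar21,ZSY22}.
Shifted grids come from Kolmogorov \cite{Kol57}, and the use of medians from
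\cite{LSYZ21}. Case (iii) is an analogue for networks of Miller's growth
dichotomy \cite{Mil94}. To our knowledge, the classification and the count are
new.

\section{Iterated function systems (IFS), and neural networks (NN) of fixed size}
\label{sec:ifs}

In this section we state the two main theorems and prove their negative parts.
The constructions follow in Section \ref{sec:univ}.

\medskip
\textbf{Conventions.} Fix an integer $b\ge2$ and a probability vector
$(p_0,\dots,p_{b-1})$ with $p_{\max}:=\max_jp_j<1$. For a word
$\omega=j_1\cdots j_n$ in the digits $0,\dots,b-1$, let $I_\omega\subset[0,1]$
be the corresponding closed $b$-adic interval, and set
$P_\omega=p_{j_1}\cdots p_{j_n}$. The IFS measure $\mu$ on $[0,1]$ is given by
$\mu(I_\omega)=P_\omega$. Our activation is the continuous function
\[
\sigma(t)=\mu((-\infty,t]),\qquad t\in\R,
\]
which is the dipole $v^{(\mu)}_{0,1}$ of \cite{JST23}. When $n$ is understood,
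we identify an integer $0\le k<b^n$ with its word of $n$ digits. Then
\begin{equation}\label{eq:ss}
\sigma((k+u)b^{-n})=\sigma(kb^{-n})+P_k\,\sigma(u),\qquad 0\le u\le1.
\end{equation}
We say that $\mu$ is of \emph{Cantor type} if some $p_j$ is zero, and of
\emph{Salem type} if the $p_j$ are positive and not all equal. In the latter
case $\sigma$ is strictly increasing on $[0,1]$ and $\sigma'=0$ almost
everywhere; compare \cite{Sal43}. In the remaining case $\mu$ is Lebesgue
measure. We write $\lambda_d$ for Lebesgue measure on $\R^d$, and
$t_+=\max(t,0)$ for ReLU.

A finite set $\G$ of continuous functions $\R\to\R$ is \emph{tame} if its
members are definable in one o-minimal expansion of the real field. The word
``definable'' will refer to that structure, with parameters. The common
non-periodic activations are tame; see Section \ref{sec:app}. We use the
following facts from \cite[Chapters 3, 5, 6, 7]{vdD98}.

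\begin{lem}\label{lem:omin}
In an o-minimal expansion of the real field:
\begin{enumerate}
\item The members of a definable family of subsets of $\R$ have boundedly many
components. The members of a definable family of functions of one variable are
monotone and $C^3$ on each piece of a partition into boundedly many intervals
and points.
\item Definable functions are Borel, and a definable function on a cube is
$C^3$ on an open set of full measure.
\item From a definable family of non-empty sets one can select a point
definably.
\item The members of a definable family of sets cut out at most $Cn^C$ subsets
of any set of $n\ge1$ points, where $C$ depends only on the family.
\end{enumerate}
\end{lem}

\begin{defn}
Let $\A$ be a set of functions $\R\to\R$. An \emph{$\A$-network of size $N$} on
$\R^d$ is a function $\Phi$ computed by
\[
z_j=\rho_j\big(a_j(x,z_1,\dots,z_{j-1})\big)\quad(1\le j\le N),\qquad
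\Phi(x)=a_{N+1}(x,z_1,\dots,z_N),
\]
where the $a_j$ are affine and $\rho_j\in\A$. The $z_j$ are its \emph{neurons}.
\begin{itemize}
\item $\A$ is \emph{superexpressive} if, for each $d$, there is an $N$ such
that the $\A$-networks of size at most $N$ are dense in $C([0,1]^d)$.
\item $\overline{\A}$ is the class of functions on the spaces $\R^d$ which are
locally uniform limits of $\A$-networks of bounded size.
\item $\A$ is \emph{exponential} if $t\mapsto e^t$ belongs to $\overline{\A}$.
\end{itemize}
\end{defn}

\begin{rem}\label{rem:subst}
Locally uniform convergence of continuous functions is preserved by
composition. So a construction may use a bounded number of copies of fixed
members of $\overline{\G}$ as if they were neurons. Replacing them by
$\G$-networks causes an arbitrarily small error, keeps the size bounded, and
adds no $\sigma$-neuron. Similarly, a difference quotient of a non-constant
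tame function approximates the identity. Hence our positive results also hold
for layered networks without skip connections.
\end{rem}

\begin{problem*}
For which $\mu$ and which tame $\G$ is $\G\cup\{\sigma\}$ superexpressive? How
many $\sigma$-neurons are then required?
\end{problem*}

\begin{thm}\label{thm:main}
Let $\G$ be tame and contain a non-affine function. Then $\G\cup\{\sigma\}$ is
superexpressive if and only if either
\begin{enumerate}
\item $\mu$ is of Salem type; or
\item $\mu$ is of Cantor type and $\G$ is exponential.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:count}
Let $\G$ be tame, $d\ge1$, and $1\le r<\infty$.
\begin{enumerate}
\item For every $N$ there are a finite union of boxes $E\subset[0,1]^d$ and a
constant $c>0$ such that
\begin{equation}\label{eq:miss}
\lambda_d\big(E\,\triangle\,\{x\in[0,1]^d:\Phi(x)>1/2\}\big)\ge c
\end{equation}
for every network $\Phi$ of size at most $N$ in which fewer than $d$ neurons
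have an activation outside $\G$. Those activations may be arbitrary Borel
functions, depending on $\Phi$.
\item Let $\mu$ be of Cantor type and let $\G$ be exponential. Then
$(\G\cup\{\sigma\})$-networks, of a size depending only on $d$ and $\G$,
approximate to any accuracy on $[0,1]^d$:
\begin{enumerate}
\item every measurable indicator function in $L^r$, using $d$
$\sigma$-neurons;
\item every function in $L^r$, using $d+1$ $\sigma$-neurons, and using only $d$
if $\arsinh\in\G$;
\item every continuous function uniformly, using $30d+6$ $\sigma$-neurons.
\end{enumerate}
\end{enumerate}
\end{thm}

Note that \eqref{eq:miss} rules out density in $L^r$, and hence density in
$C([0,1]^d)$.

\subsection{Gaps and exponentials}

We first show that a tame network cannot shrink all the gaps of a Cantor set,
unless a rescaled piece of it is close to $e^t$.

\begin{lem}\label{lem:dist}
Let $\G$ be tame and not exponential. For every $N$ there are $N_1$ and $A$
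with the following property. For each $\G$-network $h$ on $\R$ of size at most
$N$, there is an interval $J\subset[0,1]$ of length at least $1/N_1$ on which
either $h$ is constant, or $h$ is $C^1$ and
$0<\sup_J|h'|\le e^A\inf_J|h'|$.
\end{lem}

\begin{proof}
These networks form a definable family. Regard $A>0$ as one more parameter. By
Lemma \ref{lem:omin}, there is an $N_1$, independent of $h$ and $A$, such that
$[0,1]$ minus a finite set splits into at most $N_1$ open intervals on each of
which:
\begin{itemize}
\item $h$ is $C^3$, and each of $h'$, $h''$, $|h''|-A|h'|$ has constant sign
(possibly zero);
\item if $h''\ne0$, then $v:=h'/h''$ and $|v'|$ are monotone.
\end{itemize}
Let $J$ be the longest interval. If $|h''|\le A|h'|$ on $J$, the conclusion
holds for $h$.

So if the lemma fails, then for every $A$ there is an $h$ with $0<|v|<1/A$ on
$J$. Then $\int_J|v'|\le1/A$, and monotonicity gives $|v'|\le3N_1/A$ on the
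middle third of $J$. Let $x_0$ be the midpoint of $J$, put $v_0=v(x_0)$, and
set
\[
H_A(t)=1+\frac{h(x_0+v_0t)-h(x_0)}{v_0\,h'(x_0)}.
\]
This is a $\G$-network of size at most $N$, with $H_A(0)=H_A'(0)=1$. For
$|t|\le A/(6N_1)$, the point $x_0+v_0t$ lies in the middle third of $J$, and so
\[
\left|\frac{H_A'(t)}{H_A''(t)}-1\right|
=\left|\frac{v(x_0+v_0t)}{v_0}-1\right|\le\frac{3N_1|t|}{A}.
\]
Hence $(\log H_A')'\to1$ locally uniformly as $A\to\infty$. It follows that
$H_A(t)\to e^t$ locally uniformly on $\R$, a contradiction.
\end{proof}

\begin{cor}\label{cor:neg}
Let $\mu$ be of Cantor type, and let $\G$ be tame and not exponential. For all
$d$ and $N$ there are $E$ and $c>0$ such that \eqref{eq:miss} holds for all
$(\G\cup\{\sigma\})$-networks of size at most $N$.
\end{cor}

\begin{proof}
An interval of length $\ell$ in $\R$ contains a $b$-adic interval of length at
least $\ell/(2b)$. One of the $b$ children of the latter is $\mu$-null. So every
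bounded interval has a subinterval of relative length $1/(2b^2)$ on which
$\sigma$ is constant.

Apply this to $h(J)$ in Lemma \ref{lem:dist}, and rescale the variable. We find
that, for every $\G$-network $h$ of size at most $N$, every compact interval
has a subinterval of relative length $c_1=e^{-A}/(2b^2N_1)$ on which
$\sigma\circ h$ is constant.

Now restrict $\Phi$ to a segment of the cube parallel to the first axis, and
treat its $\sigma$-neurons in order. On an interval where the earlier ones are
constant, the input of the next one is a $\G$-network of size at most $N$. By
induction, all $\sigma$-neurons are constant on an interval of length $c_1^N$.
There $\Phi$ is a $\G$-network. By Lemma \ref{lem:omin}(1), the indicator of
$\{\Phi>1/2\}$ is therefore constant on an interval of some length $c_2>0$,
independent of $\Phi$ and of the segment. Take
$E=\{x:\lfloor nx_1\rfloor\text{ is even}\}$ with $n$ large. Fubini's theorem
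gives \eqref{eq:miss} with $c=c_2/3$.
\end{proof}

\subsection{Level sets}

For Theorem \ref{thm:count}(1), we freeze the non-tame neurons one at a time by
passing to a level set of the input. Each step costs one dimension.

\begin{lem}\label{lem:slice}
Let $(h_\theta)$ be a definable family of functions on $[0,1]^m$, $m\ge2$. There
are $c>0$ and a definable family of maps
$\Gamma_\theta:[0,1]\times[0,1]^{m-1}\to[0,1]^m$ such that:
\begin{enumerate}
\item $h_\theta(\Gamma_\theta(u,y))$ does not depend on $y$;
\item $|\Gamma_\theta(u,y)-\Gamma_\theta(u,y')|_\infty\ge c|y-y'|_\infty$;
\item $\lambda_m(B)\ge c\,\lambda_m(\Gamma_\theta^{-1}(B))$ for all Borel sets
$B$.
\end{enumerate}
\end{lem}

\begin{proof}
All constants below are independent of $\theta$. We first note that, in a
definable family of subsets of $[0,1]^m$, a set $U$ of measure at least $a>0$
contains a closed cube whose side depends only on $a$ and the family. Indeed,
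by Lemma \ref{lem:omin}(1), passing from $U$ to
$\{x:x+[0,\delta]e_1\subset U\}$ loses measure at most $C\delta$. The new sets
form a definable family, with $\delta$ as a parameter. Repeat with
$e_2,\dots,e_m$, and take $\delta$ small.

Write $h=h_\theta$. The set of interior points near which $h$ is $C^3$ has full
measure. It is the union of its subsets
\[
U_0=\{\nabla h=0\},\qquad
U_i=\{|\partial_ih|=\max\nolimits_j|\partial_jh|>0\}\quad(1\le i\le m),
\]
so one of these has measure at least $1/(m+1)$. If it is $U_0$, let
$\Gamma_\theta$ be a homothety onto a cube in $U_0$.

Otherwise we may suppose it is $U_1$. Write $x=(z,y)$ and
$\xi=-\nabla_yh/\partial_zh$. The components $\xi_j$ are bounded by $1$ on
$U_1$, and have boundedly many monotone pieces on each line parallel to the
$z$-axis. Hence $\int_{U_1}|\partial_z\xi_j|\le C$. By Chebyshev's inequality
and the first paragraph, $U_1$ contains a closed cube, with center $(z_0,y_0)$
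and fixed half-side $\ell$, on which $|\partial_z\xi_j|\le C'$ for all $j$.

On this cube $\partial_zh$ has constant sign and dominates the other partial
derivatives. So, for $|u-z_0|\le\ell/2$ and $|y-y_0|_\infty\le\ell/(2m)$, the
value $h(u,y_0)$ lies between the two values $h(u\pm|y-y_0|_1,y)$. Thus the
equation
\[
h(\varphi(u,y),y)=h(u,y_0)
\]
has a unique solution in the cube. By the implicit function theorem, $\varphi$
is $C^3$, $\partial_u\varphi>0$, and $\nabla_y\varphi=\xi(\varphi,y)$.
Therefore
\[
\nabla_y\log\partial_u\varphi=(\partial_z\xi)(\varphi,y),\qquad
\partial_u\varphi(u,y_0)=1,
\]
and $\partial_u\varphi\ge e^{-C'}$. The map $(u,y)\mapsto(\varphi(u,y),y)$ is
then injective, with Jacobian at least $e^{-C'}$. Rescaling its domain gives
$\Gamma_\theta$. The index $i$ and the cube can be chosen definably, by Lemma
\ref{lem:omin}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}(1)]
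After adding idle neurons, we may assume that exactly $d-1$ neurons are
exceptional. Let $s_1,\dots,s_{d-1}$ be their outputs, in order. The input of
the $j$th one is a definable function of $x$, of $s_1,\dots,s_{j-1}$, and of
the parameters of the network. (The parameters include the finitely many
choices of architecture.) Likewise $\Phi$ is a definable function of $x$, of
all the $s_j$, and of the parameters.

Apply Lemma \ref{lem:slice} to the input of the first exceptional neuron. On
each slice $y\mapsto\Gamma(u_1,y)$ the output $s_1$ is constant. Regard $u_1$
and $s_1$ as new free parameters, apply the lemma to the input of the second
exceptional neuron on that slice, and continue. After $d-1$ steps we have
curves $\gamma_u:[0,1]\to[0,1]^d$, $u\in[0,1]^{d-1}$, along which all the $s_j$
are constant. The curves $\gamma_u$, and the functions $\Phi\circ\gamma_u$,
belong to definable families which depend only on $\G$, $d$ and $N$. So there
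are $c_1>0$ and $N_1$, independent of $\Phi$, such that:
\begin{itemize}
\item every curve $\gamma$ of the family satisfies
$|\gamma(t)-\gamma(t')|_\infty\ge c_1|t-t'|$;
\item the indicator of $\{\Phi\circ\gamma_u>1/2\}$ is constant on some interval
of length $1/N_1$;
\item $\lambda_d(B)\ge c_1\inf_u\lambda_1(\gamma_u^{-1}(B))$ for all Borel sets
$B$.
\end{itemize}
The last property follows by using Lemma \ref{lem:slice}(3) and Fubini's
theorem at each step.

Partition the cube into cells according to the value of
$(\lfloor nx_i\rfloor)_{i\le d}$. Put $\delta=1/(c_1n)$ and
$m=\lfloor1/(N_1\delta)\rfloor$. For a curve $\gamma$ of the family and
$0\le t\le1-(m-1)\delta$, the points $\gamma(t+j\delta)$, $0\le j<m$, lie in
distinct cells. The list of these cells is determined by comparing each
coordinate of each point with each $l/n$, $0\le l\le n$. By Lemma
\ref{lem:omin}(4), only $n^{O(1)}$ lists occur as $\gamma$ and $t$ vary.

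Put each cell in $E$ independently with probability $1/2$. By Hoeffding's
inequality, a given list has fewer than $m/3$ cells inside $E$, or fewer than
$m/3$ outside, with probability at most $2e^{-m/18}$. So for large $n$ we can
fix an $E$ for which this happens for no list. Integrating over $t$ in a window
of length $\delta$, we see that during any time interval of length $1/N_1$,
each curve spends time at least $m\delta/3\ge1/(6N_1)$ in $E$, and at least
that long outside $E$. The second and third properties now give
\eqref{eq:miss} with $c=c_1/(6N_1)$.
\end{proof}

If $\mu$ is Lebesgue measure, then $\G\cup\{\sigma\}$ is tame, and Theorem
\ref{thm:count}(1) shows that it is not superexpressive. Together with
Corollary \ref{cor:neg}, this proves the ``only if'' part of Theorem
\ref{thm:main}.

\section{Universal networks from IFS-activation functions}\label{sec:univ}

We now turn to the constructions, and begin with two reductions. Recall that
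the minimum, maximum and median of a fixed number of arguments are ReLU
networks of fixed size.

\begin{lem}\label{lem:relu}
Let $\G$ be tame.
\begin{enumerate}
\item If $\G$ is exponential, then multiplication and ReLU belong to
$\overline{\G}$.
\item If $\G$ contains a non-affine function $\rho$, then ReLU belongs to
$\overline{\G\cup\{\sigma\}}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We have $(e^{ht}-2+e^{-ht})/h^2\to t^2$ as $h\to0$, and polarization gives
products. Also $t\exp(-e^{-\Lambda t})\to t_+$ as $\Lambda\to\infty$.

(2) The function $\rho$ is $C^2$ off a finite set. If $\rho''$ is non-zero
somewhere, second differences give products as in (1), and
$t\,\sigma(\Lambda t)\to t_+$. Otherwise $\rho$ is piecewise affine with a
corner $t_0$, and $(\rho(t_0+ht)-\rho(t_0))/h\to at+a't_+$ as $h\downarrow0$,
with $a'\ne0$. All these limits are locally uniform.
\end{proof}

\begin{lem}\label{lem:dim}
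Every $f\in C([0,1]^d)$ is a uniform limit of networks made of $5d+1$ neurons
with arbitrary continuous activations, and a number of ReLU neurons depending
only on $d$.
\end{lem}

\begin{proof}
For $t=k+u$ with $k\in\mathbb Z$ and $0\le u<1$, define three continuous
functions by
\[
V_-(t)=k+\min(1,(4u-2)_+),\quad V_+(t)=k+\min(1,4u),\quad \tau(t)=\min(u,3-3u).
\]
Choose disjoint closed intervals $D_0,\dots,D_{2d}\subset(1/4,1/2)$. Let
$\chi_q$ be continuous, equal to $0$ to the left of $D_q$ and to $1$ to the
right, and affine on $D_q$. Set
\[
J_q=\min(V_+,\,V_-+\chi_q\circ\tau).
\]
Then $J_q(t)=k$ if $u$ is to the left of $D_q$, and $J_q(t)=k+1$ if $u$ is to
the right. (For $u\ge3/4$, note that $V_-=V_+=k+1$.)

Given $n$, choose a continuous $g$ with $g(\sum_i(n+1)^{i-1}k_i)=f(k/n)$ for
$k\in\{0,\dots,n\}^d$, and put
\[
\Phi_q(x)=g\Big(\sum_{i=1}^d(n+1)^{i-1}J_q(nx_i)\Big),\qquad0\le q\le2d.
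\]
The fractional part of each $nx_i$ lies in at most one $D_q$. So for at least
$d+1$ indices $q$, the number $\Phi_q(x)$ is the value of $f$ at a point within
$1/n$ of $x$ in each coordinate. Hence the median of the $\Phi_q$ tends to $f$
uniformly as $n\to\infty$. We used $V_-,V_+,\tau$ once for each coordinate, and
$g$ once for each $q$.
\end{proof}

\subsection{The case when $\mu$ is of Cantor type}

Let $B$ be the largest digit with $p_B>0$, and define $\alpha>0$ by
$p_B=b^{-\alpha}$. Consider the single $\sigma$-neuron
\begin{equation}\label{eq:S}
S_{\beta,w}(x)=\sigma(\beta+e^{-wx})-\sigma(\beta).
\end{equation}
The bias $\beta$ controls both the positions and the heights of its plateaus.

\begin{lem}\label{lem:plateau}
Let $0=t_0<t_1<\dots<t_M$, $F_1,\dots,F_M\in[0,1]$, and $\eta>0$. For every
sufficiently large $w$ there is a $\beta\in[0,1]$ such that, for each $l$, the
function $S_{\beta,w}$ is constant on the trimmed cell
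$[t_{l-1}+\eta,t_l-\eta]$, and there
\[
\big|e^{\alpha wt_l}S_{\beta,w}-F_l\big|\le\eta.
\]
\end{lem}

\begin{proof}
There is a digit $j\le b-2$ with $p_j>0$ and $p_{j+1}p_0=0$. If $p_0=0$, take
the first digit of positive weight. If $p_0>0$, let $j+1$ be the first digit of
weight zero. Fix an integer $Q$ with $p_{\max}^Q\le\eta p_B$.

Starting with the empty word $\omega_0'$, we define words of positive mass
\[
\omega_l=\omega_{l-1}'\,j\,B^{n_l},\qquad\omega_l'=\omega_l\,v_l
\qquad(1\le l\le M).
\]
Here $B^{n_l}$ is the digit $B$ repeated $n_l$ times, and $n_l\ge0$ is chosen
so that
\begin{equation}\label{eq:P}
e^{-\alpha wt_l}\le P_{\omega_l}\le e^{-\alpha wt_l}/p_B.
\end{equation}
The word $v_l$ has length $Q$ and positive mass, and satisfies
\begin{equation}\label{eq:v}
\big|1-\sigma(u)-F_le^{-\alpha wt_l}/P_{\omega_l}\big|\le p_{\max}^Q,
\qquad u\in I_{v_l}.
\end{equation}
The choice \eqref{eq:P} is possible for large $w$, since
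$P_{\omega'_{l-1}j}\ge c\,e^{-\alpha wt_{l-1}}$ with $c>0$ independent of $w$.
The choice \eqref{eq:v} is possible since the intervals $\sigma(I_v)$, for $v$
of length $Q$ and positive mass, cover $[0,1]$. Take $\beta\in I_{\omega_M'}$.

As $B$ is the largest digit of positive weight, the part of
$I_{\omega'_{l-1}j}$ to the right of $I_{\omega_l}$ is $\mu$-null. It is
followed by the null interval $I_{\omega'_{l-1}(j+1)0}$. So by \eqref{eq:ss},
\begin{equation}\label{eq:flat}
\sigma(\beta+y)-\sigma(\beta)=P_{\omega_l}(1-\sigma(u_l))
\quad\text{for }|I_{\omega_l}|\le y\le b^{-2}|I_{\omega'_{l-1}}|,
\end{equation}
where $u_l\in I_{v_l}$ is the relative position of $\beta$ in $I_{\omega_l}$.

At most $M(Q+1)$ letters of our words differ from $B$. Hence \eqref{eq:P} shows
that $\log|I_{\omega_l}|$ and $\log|I_{\omega'_l}|$ are both $-wt_l+O(1)$ as
$w\to\infty$. For large $w$, \eqref{eq:flat} therefore applies to $y=e^{-wx}$
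for all $x$ in the $l$th trimmed cell. The estimate follows from \eqref{eq:P}
and \eqref{eq:v}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}(2)]
By Remark \ref{rem:subst} and Lemma \ref{lem:relu}, we may use exponentials,
products and ReLUs. We apply Lemma \ref{lem:plateau} in two ways.

\emph{Steps.} Take all $F_l=1$, $\eta\le1/2$, and $w$ large. Then
$S=S_{\beta,w}$ takes distinct positive constant values on the trimmed cells of
the given partition. On these cells
\begin{equation}\label{eq:step}
\tfrac12\le e^{\alpha w\,t(x)}S(x)\le\tfrac32,
\end{equation}
where $t(x)$ is the first node to the right of $x$.

\emph{Tables.} Let $0=z_0<z_1<\dots<z_M$ and $F_l\in[0,1]$ be given. Take
$0<\kappa\le\frac12\min_l(z_l-z_{l-1})$, $t_l=z_l+\kappa$ for $l\ge1$, and
$\eta\le\kappa$. Then $z_l$ lies in the $l$th trimmed cell. So, for suitable
$\beta$ and $w$,
\begin{equation}\label{eq:table}
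H(z)=e^{\alpha w(z+\kappa)}S_{\beta,w}(z)\quad\text{satisfies}\quad
|H(z_l)-F_l|\le\eta\quad(1\le l\le M).
\end{equation}

\emph{Uniform approximation.} After affine changes, consider a continuous
$f:[0,3]\to[0,1]$, to be approximated on $[1,2]$. For a fine partition of
$[0,3]$, a step $S$ followed by a table $H$ is uniformly close to $f$ on the
trimmed cells. Take three fine partitions with pairwise disjoint sets of
interior nodes. If $\eta$ is small, each $x\in[1,2]$ lies in a trimmed cell for
at least two of them. So the median of the three networks $H\circ S$ is close
to $f$ on $[1,2]$. It has six $\sigma$-neurons, and Lemma \ref{lem:dim} gives
(c).

For the remaining claims we may assume that $f$ is constant on the cells of a
grid. Since outputs can be clipped with two ReLUs, it is enough to approximate
$f$ in measure. Let $S$ be a step for the partition of $[0,1]$ which defines
the grid. The products of trimmed cells fill as much of the cube as we like.

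\emph{Using $d+1$ neurons.} Normalize $0\le f\le1$. For generic $c_i>0$, the
sum $\sum_{i\le d}c_iS(x_i)$ takes distinct positive values on distinct
products of trimmed cells. Follow it by a table. This proves the first claim in
(b).

\emph{Using $d$ neurons.} Choose the $c_i$ so that the values of
$\sum_{i<d}c_iS(x_i)$ on distinct products of $d-1$ trimmed cells differ by at
least $2$. The function $x_d+\sum_{i<d}c_iS(x_i)$ maps the columns over these
products onto disjoint translates of $[0,1]$. It therefore suffices to
approximate in measure, with one $\sigma$-neuron, a step function $g$ of one
variable whose values are among those of $f$. Rescale its domain to $[0,1]$.

Suppose that $g$ is an indicator, and let $\kappa>0$ be small. Use the
components of $\{g=1\}$ as cells, and cut the rest into cells shorter than
$\kappa$. Let $S$ now be a step for this partition. By \eqref{eq:step}, as
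$w\to\infty$, the function
\[
\big(1-e^{\alpha w(x+\kappa)}S(x)\big)_+
\]
tends on the trimmed cells to $1$ where $t(x)-x>\kappa$, and to $0$ where
$t(x)-x<\kappa$. This limit agrees with $g$ except within $\kappa$ of the right
end of a component. Choosing $\kappa$, then $\eta$, then $w$ proves (a).

Finally suppose $\arsinh\in\G$, and normalize $1\le g\le2$. Cut each interval
of constancy of $g$ into $\lceil e^{\Lambda g}\rceil$ equal cells. Then
\[
-\Lambda^{-1}\log(t(x)-x)\longrightarrow g(x)\quad\text{in measure, as }
\Lambda\to\infty.
\]
For fixed $\Lambda$ and $\eta$, and a step $S$ for this partition,
\eqref{eq:step} gives
\[
-(\alpha w)^{-1}\log S(x)-x\longrightarrow t(x)-x\ge\eta
\quad\text{as }w\to\infty,
\]
uniformly on the trimmed cells. Once $w$ is fixed and large, both logarithms
are evaluated there on compact subsets of $(0,\infty)$. On such sets
$\arsinh(Ts)-\log(2T)\to\log s$ uniformly as $T\to\infty$. This completes (b).
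\end{proof}

\subsection{The case when $\mu$ is of Salem type}

Here $\sigma$ has no plateaus in $[0,1]$, and neither exponentials nor products
need be available. We get tables from the fluctuations of the masses $P_k$, and
steps from cancellations in \eqref{eq:ss}. Write
$\Delta_h(x)=\sigma(x+h)-\sigma(x)$.

\begin{lem}\label{lem:five}
Let $\mu$ be of Salem type. Given distinct $z_1,\dots,z_M\in\R$, values
$F_1,\dots,F_M\in[0,1]$, and $\varepsilon>0$, there is a $\{\sigma\}$-network
$H$ of size five with $|H(z_j)-F_j|\le\varepsilon$ for all $j$.
\end{lem}

\begin{proof}
We may assume $M\ge2$ and $z_j\in[0,1]$.

\emph{Step 1: two neurons make the points lacunary.} Let $x=(k+u)b^{-n}$ be
uniformly distributed in $[0,1)$, and set $X_n(x)=\log\Delta_{b^{-n}}(x)$. For
$k<b^n-1$, \eqref{eq:ss} shows that $\Delta_{b^{-n}}(x)$ lies between $P_k$ and
$P_{k+1}$. Also $|\log(P_{k+1}/P_k)|\le C(1+i)$, where $i$ is the number of
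trailing digits $b-1$ in $k$. So $X_n-\log P_k$ is bounded in probability. Now
$\log P_k$ is a sum of $n$ independent copies of a bounded, non-constant random
variable. Hence, for independent uniform $x$ and $x'$, the variable
$(X_n(x)-X_n(x'))/\sqrt n$ converges in law to a non-degenerate Gaussian.

Take $(a,a')$ uniformly in $[0,1/4]^2$, and let $x_j=az_j+a'$. For $i\ne j$, the
pair $(x_i,x_j)$ has a bounded density on $[0,1]^2$. By a union bound over
pairs, there is a $\kappa>0$ such that, for all large $n$, some $(a,a')$
satisfies
\[
\kappa\sqrt n\le|X_n(x_i)-X_n(x_j)|\le\sqrt n/\kappa\qquad(i\ne j).
\]
Put $w=\kappa\sqrt n$ and $A=\kappa^{-2}$. After relabeling the points, a
constant multiple $Y(z)$ of $\Delta_{b^{-n}}(az+a')$ has values $y_j=Y(z_j)$
with
\begin{equation}\label{eq:lac}
y_1=1,\qquad y_{j+1}\ge e^wy_j,\qquad y_M\le e^{Aw}.
\end{equation}
Here $A$ and $M$ are fixed, and $w$ is as large as we please.

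\emph{Step 2: three neurons read the position inside a cell.} The functions
$\Delta_h$, $0<h\le1/4$, are not all proportional on $[0,1/2]$. Otherwise
$\Delta_h(u)=\sigma(h)c(u)$ there, with $c>0$. A point where $\sigma'=0$ would
give $\sigma(h)/h\to0$. Then the right derivative of $\sigma$ would vanish on
all of $[0,1/2]$, and $\sigma$ would be constant there, which is false.

So some combination $\psi=c_1\Delta_{h_1}+c_2\Delta_{h_2}$, with
$0<h_1,h_2\le1/4$, takes both values $0$ and $1$ on $[0,1/2]$. Like $\sigma$,
it is H\"older continuous with exponent $\gamma=-\log_bp_{\max}$. Let
$L=\lceil(A+1)w/\log b\rceil$, $\delta=b^{-L}$, and
$\Psi=c_1\Delta_{h_1\delta}+c_2\Delta_{h_2\delta}$. From now on $P_k$ refers to
words of length $L$. By \eqref{eq:ss},
\begin{equation}\label{eq:Psi}
\Psi((k+u)\delta)=P_k\,\psi(u),\qquad0\le k<b^L,\quad0\le u\le3/4.
\end{equation}

\emph{Step 3: choice of the cells.} Let $\bar P=(p_0\cdots p_{b-1})^{L/b}$. Call
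$k$ \emph{typical} if $|\log(P_k/\bar P)|\le\gamma w/4$. Since $L=O(w)$,
Hoeffding's inequality shows that the proportion of atypical $k$ is at most
$2e^{-cw}$. Let $\mathscr T$ be the set of values of $P_k$ for typical $k$. As
$P_k$ depends only on the digit counts, $|\mathscr T|\le(L+1)^b$. Put
$P_*=\bar Pe^{-\gamma w/4}$. For $\pi\in\mathscr T$ we have $\pi\ge P_*$, so we
can choose $u_j(\pi)\in[0,1/2]$ with
\[
\pi\,\psi(u_j(\pi))=P_*F_j.
\]

For each sequence $(\pi_1,\dots,\pi_M)\in\mathscr T^M$, define $\theta_0=0$ and
\[
m_j=\lceil\theta_{j-1}y_j\rceil,\qquad\theta_j=\frac{m_j+u_j(\pi_j)}{y_j}
\qquad(1\le j\le M).
\]
Note that $m_j$ depends only on $\pi_1,\dots,\pi_{j-1}$. We have
$0\le\theta_j-\theta_{j-1}\le2/y_j$. So for large $w$, \eqref{eq:lac} gives
$0\le m_j\le4e^{Aw}+1\le b^L/2$, and
\begin{equation}\label{eq:theta}
\theta_My_j=m_j+u_j(\pi_j)+\varepsilon_j,\qquad0\le\varepsilon_j\le4e^{-w}.
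\end{equation}

As the sequence ranges over $\mathscr T^M$, at most $M(L+1)^{bM}$ different
integers $m_j$ occur. This number is polynomial in $w$, while atypical integers
are exponentially rare. Hence for large $w$ there is an integer
$0\le k_0<b^L/2$ such that $k_0+m$ is typical for \emph{all} these integers
$m$. We may therefore define one sequence recursively, by
$\pi_j=P_{k_0+m_j}\in\mathscr T$. With the corresponding $\theta_M$, set
\[
H(z)=P_*^{-1}\,\Psi\big((k_0+\theta_MY(z))\delta\big).
\]
This network has five neurons. By \eqref{eq:Psi} and \eqref{eq:theta},
\[
|H(z_j)-F_j|
=\frac{\pi_j}{P_*}\big|\psi(u_j(\pi_j)+\varepsilon_j)-\psi(u_j(\pi_j))\big|
\le Ce^{\gamma w/2}e^{-\gamma w},
\]
which is at most $\varepsilon$ for large $w$.
\end{proof}

\begin{lem}\label{lem:Z}
Let $\mu$ be of Salem type, $\delta=b^{-n}$, and
\[
\Omega_n=[1/4,3/4]\cap\{(k+u)\delta:k\in\mathbb Z,\ 0\le u\le3/4\}.
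\]
For large $n$ there is a $\{\sigma,\mathrm{ReLU}\}$-network $Z_n$, of size
bounded in terms of $b$, which takes finitely many values on $\Omega_n$ and
satisfies $|Z_n-\sigma|\le Cp_{\max}^n$ there.
\end{lem}

\begin{proof}
For integers $|m|<b$ and ratios $R=p_i/p_j\ne1$, put
\[
T_{m,R}(x)=\frac{\sigma(x+m\delta)-R\,\sigma(x)}{1-R}
=\sigma(x)+\frac{\sigma(x+m\delta)-\sigma(x)}{1-R}.
\]
Then $|T_{m,R}-\sigma|\le Cp_{\max}^n$. By \eqref{eq:ss}, on the $k$th cell
\[
T_{m,R}((k+u)\delta)=T_{m,R}(k\delta)+\frac{P_{k+m}-RP_k}{1-R}\,\sigma(u),
\qquad0\le u\le1.
\]
Call $(m,R)$ \emph{valid} for $k$ if $P_{k+m}=RP_k$. A valid pair exists: if $j$
is the last digit of $k$, choose $i$ with $p_i\ne p_j$, and take $m=i-j$ and
$R=p_i/p_j$. For a valid pair, $T_{m,R}$ is constant on the cell. For any other
pair it is strictly monotone there, so $|T_{m,R}(x+\delta/4)-T_{m,R}(x)|$ has a
positive lower bound on the part of the cell where $u\le3/4$. Define
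\[
Z_n(x)=\min_{m,R}\Big(T_{m,R}(x)
+\Lambda\,\big|T_{m,R}(x+\delta/4)-T_{m,R}(x)\big|\Big).
\]
There are finitely many cells. So for large $\Lambda$, on each such part, $Z_n$
equals the least of the constants belonging to valid pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity was shown in Section \ref{sec:ifs}. Sufficiency of (2) is part of
Theorem \ref{thm:count}. So let $\mu$ be of Salem type. By Lemmas
\ref{lem:relu} and \ref{lem:dim}, it is enough to approximate a continuous
$f:[0,1]\to[0,1]$ uniformly on $[1/3,2/3]$, by
$\{\sigma,\mathrm{ReLU}\}$-networks of bounded size.

Since $\sigma$ is a homeomorphism of $[0,1]$, for large $n$ the point
$\sigma^{-1}(Z_n(x))$ is defined and uniformly close to $x$ on $\Omega_n$. By
Lemma \ref{lem:five}, choose $H$ close to $f\circ\sigma^{-1}$ on the finite set
$Z_n(\Omega_n)$. Then $H\circ Z_n$ is close to $f$ on $\Omega_n$. For each
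$x\in[1/3,2/3]$, at least two of the points $x+qb^{-n}/3$, $q=0,1,2$, lie in
$\Omega_n$. Hence the median of the three numbers $H(Z_n(x+qb^{-n}/3))$ is
uniformly close to $f(x)$.
\end{proof}

\section{Applications to standard activation functions}\label{sec:app}

The criterion in Theorem \ref{thm:main} is easy to check for the activations in
common use. Those listed below are definable in the Pfaffian closure of
$\R_{\mathrm{an}}$, which is o-minimal \cite{Spe99}. The structure
$\R_{\mathrm{an}}$ itself is o-minimal and \emph{polynomially bounded}: each of
its definable functions of one variable is $O(t^n)$ at $+\infty$ for some $n$
\cite{vdD86}.

\begin{cor}\label{cor:list}
Let $\mu$ be of Cantor type, for instance the Cantor measure with scaling $3$
or $4$.
\begin{enumerate}
\item The pair $\{\rho,\sigma\}$ is superexpressive if $\rho$ is the logistic
function, $\tanh$, softplus, SiLU, ELU, GELU, or $\operatorname{erf}$. In each
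case, the least number of $\sigma$-neurons with which networks of fixed size
approximate all indicators in $L^1([0,1]^d)$ is exactly $d$.
\item The family $\G\cup\{\sigma\}$ is not superexpressive if the tame set $\G$
is definable in a polynomially bounded o-minimal structure. This covers every
finite collection of powers of ReLU, leaky ReLUs, rational functions without
real poles, softsign, and $\arctan$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Let $T\to\infty$. For the logistic function, softplus, SiLU and
$1+\mathrm{ELU}$, we have $\rho(t-T)/\rho(-T)\to e^t$ locally uniformly. For
GELU and the normal distribution function, $\rho(t/T-T)/\rho(-T)\to e^t$. The
functions $\tanh$ and $\operatorname{erf}$ are affine rescalings of two of
these. So $\{\rho\}$ is exponential, and Theorem \ref{thm:count} applies.

(2) Suppose $\G$ is exponential. Then, within one definable family of networks,
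for each $T\ge1$ there is an $h_T$ with
\[
|h_T(0)-1|\le1/T,\qquad|h_T(t+1)-e\,h_T(t)|\le1/T\quad(0\le t\le T).
\]
Choose $h_T$ definably in $T$. Let $F(t)=\lim_{T\to\infty}h_T(t)$ where a finite
limit exists, and $F(t)=0$ elsewhere. Then $F$ is definable and $F(n)=e^n$ for
$n\in\mathbb N$, contrary to polynomial boundedness. So Corollary
\ref{cor:neg} applies. The listed functions are definable in
$\R_{\mathrm{an}}$.
\end{proof}

\begin{example}
Take $b=3$ and the weights
$\big(\frac{1-\varepsilon}2,\varepsilon,\frac{1-\varepsilon}2\big)$, where
$0\le\varepsilon<1$. Pair $\sigma$ with the clipped ReLU, so that both
activations are dipoles in the sense of \cite{JST23}. By Theorem
\ref{thm:main}, the pair is superexpressive if and only if
$\varepsilon\notin\{0,1/3\}$. Thus the Cantor function fails, while an
arbitrarily small mass on the middle thirds is enough.
\end{example}

\begin{example}
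Let $\sigma$ be the classical Cantor function. Every measurable
$f:[0,1]\to[0,1]$ is a limit in measure of members of the three-parameter
family
\[
x\longmapsto
\frac{\sigma(\beta+e^{-wx})-\sigma(\beta)}{\sigma(\beta'+e^{-wx})-\sigma(\beta')}.
\]
Indeed, we may assume that $f$ is a step function. Apply Lemma
\ref{lem:plateau} twice with the same $w$: once with the values of $f$, and
once with all $F_l=1$. Adding the cell $[1,2]$ to the partition makes the
denominator positive on all of $[0,1]$.
\end{example}

\begin{rem}
These results concern representation, not training. The parameters in our
constructions need great size and precision, as is unavoidable at fixed network
size; see \cite[Section 5]{CWW26}. Two questions remain open here. We do not
know whether real-valued $L^r$ approximation with $\tanh$ and a Cantor function
needs $d$ or $d+1$ Cantor neurons. Nor do we know whether a function of Salem
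type is superexpressive with no second activation.
\end{rem}

\end{document}
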